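# Amplification Is Typical: Universal Thresholds in Adaptive Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive averaging with input retention is known to amplify specially chosen inputs. We prove that it amplifies typical inputs, and we determine by how much. For long contexts sampled densely from a smooth distribution on a compact manifold, each ordinary softmax kernel has a sharp stability threshold in the mixing strength. The threshold is $e/(e+2)\approx0.576$ for Gaussian weights and an explicit constant near $0.510$ for dot-product weights. Neither depends on the distribution, the manifold, or its dimension. Below the threshold, the solve converges geometrically and the gain of its frozen average tends to one. The adaptive gain tends to an explicit constant greater than one for Gaussian weights, and diverges as the square root of the inverse temperature for dot-product weights. Above the threshold, no stable equilibrium lies near the input. For Gaussian weights, every stable equilibrium then moves a positive fraction of the tokens by a distance comparable to the bandwidth. We also find the exact downstream feedback strength tolerated at all iteration budgets, and show that no smooth, exponentially decaying radial kernel avoids amplification.

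## 1 Introduction

Adaptive mixing averages a set of tokens, adds back a share of the input, and recomputes the weights. Regularization by denoising with non-local means and input-injected attention are both built around this loop (Romano et al., 2017; Bai et al., 2019).

Anonymous (2027) showed that the limit of the loop can respond to its input far more strongly than the realized averaging matrix does. The evidence there consists of purpose-built mixers and selected numerical examples. It leaves open where the thresholds of particular kernels lie, and whether amplification is common. Its convergence certificate also covers a vanishing range of mixing strengths as attention becomes sharp.

We answer both questions for long random contexts. The behavior of the loop is governed by one number that depends only on the kernel. This number fixes the convergence rate, the loss of stability near the input, and the feedback a downstream loop can tolerate. Amplification occurs almost surely at every positive mixing strength.

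**Relation to prior work.** Convergence proofs for kernel denoisers usually freeze the weights (Nair et al., 2021), and adaptive non-local means has expansive examples (Chan et al., 2017). Lipschitz bounds for attention concern worst-case inputs to one layer (Kim et al., 2021; Castin et al., 2024). Bruno et al. (2026) obtain limits of attention weights and outputs on random contexts. Our sampling model is the standard one for frozen kernels (Coifman & Lafon, 2006).

The closest work studies averaging without input retention, where a uniform cloud breaks into clusters. Buades et al. (2006) trace staircasing in neighborhood filters to backward diffusion. Garnier et al. (2017) compute Fourier growth rates for opinion dynamics, and our scalar multiplier for radial kernels is the discrete-time form of their dispersion relation. Bruno et al. (2025a) follow the instability into the nonlinear regime for uniform tokens at fixed temperature. Bruno et al. (2025b) allow the inverse temperature to diverge sufficiently slowly.

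We treat the finite, row-normalized iteration with input retention. It suffices that each token has much more than $\log N$ neighbors, and below the threshold our estimates hold for all time. To our knowledge, the dot-product multiplier, the response limits, and the constraint on all stable equilibria are new. The proofs adapt symbol calculus of Toeplitz type (Garoni & Serra-Capizzano, 2017) and an argument of Kahan (1975) for nearly Hermitian matrices.

## 2 A universal stability threshold

Let $A\in\mathbb R^{N\times d}$ have rows $a_i$, the anchors. Fix $0<\alpha<1$ and put $\beta=1-\alpha$. The *solve* is

$$X_{t+1}=F_A(X_t)=\alpha\mathcal P(X_t)X_t+\beta A,\qquad X_0=A. \tag{1}$$

We consider two row-normalized builders:

$$\text{Gaussian: }\ \mathcal P(X)_{ij}\propto e^{-s|x_i-x_j|^2/2},\qquad \text{dot-product: }\ \mathcal P(X)_{ij}\propto e^{s\langle x_i,x_j\rangle}.$$

Write $J(X)=D_XF_A(X)$, and let $\rho$ denote spectral radius. We use the maximum-row norm $\|\cdot\|_{\infty,2}$, its induced norm, and the Euclidean operator norm $\|\cdot\|_2$.

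**Random contexts.** Let $\mathcal M\subset\mathbb R^d$ be a compact connected $C^2$ submanifold without boundary, of dimension $p\ge1$. For dot-product weights, assume that $\mathcal M$ lies in the unit sphere. The anchors are independent samples from a positive Lipschitz density $f$ on $\mathcal M$. Put

$$h=s^{-1/2},\qquad n=Nh^p,\qquad \varepsilon=h+\sqrt{(\log N)/n}.$$

Thus $h$ is the bandwidth, and $n$ is the order of the number of neighbors of a token. We let $N\to\infty$ with any $s=s_N$ for which $\varepsilon\to0$. All statements hold almost surely, for all sufficiently large $N$. Constants $c,C>0$ do not depend on $N$.

For $\tau\ge0$ write $g=e^{-\tau/2}$, and define

$$\lambda_\star=\begin{cases}\displaystyle\max_\tau\,(1+\tau g)=1+2/e,&\text{Gaussian},\\[2mm] \displaystyle\max_\tau\,\tfrac12\Big[1+g+\tfrac32\tau g+\sqrt{(1-g+\tfrac12\tau g)^2+2\tau^2g^2}\Big]\approx1.959,&\text{dot-product}.\end{cases} \tag{2}$$

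Set $\alpha_\star=1/\lambda_\star$ and $q=\alpha\lambda_\star$.

**Theorem 1 (Universal threshold).** *For either builder:*

1. *If $\alpha<\alpha_\star$, the solve converges to an attracting equilibrium $X^*$, and $\rho(J(X^*))\to q$. For each $r\in(q,1)$ and all $t$,*
$$\|X_t-X^*\|_{\infty,2}\le C_r\,h\,r^t,\qquad \|X_t-A\|_{\infty,2}\le Ch\varepsilon .$$
2. *If $\alpha>\alpha_\star$, every equilibrium with $\|X-A\|_{\infty,2}\le ch$ has $\rho(J(X))>1$.*

For comparison, the dot-product certificate of Anonymous (2027) on the unit ball requires $\alpha<1/(1+2s)$, which tends to zero here.

**Where the constants come from.** At scale $h$, the sample resembles a uniform cloud on a tangent plane. Perturb it by a compression wave of squared frequency $\tau$. Frozen Gaussian weights multiply the wave by $g$. Rebuilt weights draw tokens toward the compressed regions and multiply it by $1+\tau g$.

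Dot-product weights add a second path. Tokens in compressed regions lose less norm under averaging, and keys of larger norm receive more weight. Measure tangential changes in units of $h$ and radial changes in units of $h^2$. The two amplitudes are then multiplied by

$$\Sigma(\tau)=\begin{pmatrix}1+\tau g& \mathrm i\sqrt\tau\,g\\ -\frac{\mathrm i}2\tau^{3/2}g&(1+\tau/2)g\end{pmatrix}. \tag{3}$$

Its larger eigenvalue is the expression in (2). Appendices A.1–A.4 transfer this calculation to the finite nonlinear iteration.

## 3 Typical inputs are amplified by an exact factor

At the equilibrium of Theorem 1, the frozen average and the adaptive response are

$$S_*=\beta(I-\alpha\mathcal P(X^*))^{-1},\qquad H=D_AX^*=\beta(I-J(X^*))^{-1}.$$

Derivatives allow arbitrary perturbations of $A$ in $\mathbb R^{N\times d}$.

**Theorem 2 (Exact response).** *Let $0<\alpha<\alpha_\star$. For either builder, $\|S_*\|_2\to1$. For Gaussian weights,*

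$$\|H\|_2\to\frac{1-\alpha}{1-\alpha(1+2/e)}>1.$$

*For dot-product weights,*

$$\frac{\|H\|_2}{\sqrt s}\to\chi(\alpha):=\max_{\tau\ge0}\frac{\alpha\beta\sqrt\tau\,g}{\det(I-\alpha\Sigma(\tau))}\in(0,\infty).$$

At $\alpha=1/2$, the Gaussian gain tends to about $3.78$ for every distribution in the model. For dot-product weights, the response diverges while the convergence rate stays fixed. The cause is the difference of scales in (3): a radial change of size $h^2$ produces a tangential change of size $h$.

Changing the shape of the kernel does not remove amplification.

**Proposition 1 (No smooth radial kernel avoids it).** *Let $k\ge0$ be smooth and radial, with $k(0)>0$, and suppose that $k$ and all its derivatives are $O(e^{-2|z|})$. Use weights proportional to $k((x_j-x_i)/h)$. Let $\hat k(r)$ be the radial Fourier transform of its restriction to $\mathbb R^p$, normalized by $\hat k(0)=1$, and put $\lambda(r)=1-r\hat k'(r)$. Then*

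$$\int_0^\infty(\lambda(r)-1)\,\frac{dr}r=1. \tag{4}$$

*Theorem 1 holds with $\lambda_\star=\max|\lambda|$. Below that threshold, $\|H\|_2\to\beta/(1-\alpha\max\lambda)>1$.*

Equation (4) resembles Bode's sensitivity integral in control theory. A kernel can spread the excess gain over more frequencies, but the total is fixed.

## 4 Above the threshold, stable mixing distorts the input

Theorem 1 excludes stable equilibria that are uniformly close to the input. It does not exclude one that moves a few tokens and preserves the rest. For Gaussian weights we can constrain every equilibrium, whatever initialization produced it.

**Theorem 3 (Stability forces distortion).** *Use Gaussian weights and suppose also that $h\log N\to0$.*

1. *For every $\alpha$, all equilibria satisfy $\|X-A\|_{\infty,2}\le Ch$ and $\max_i\operatorname{dist}(x_i,\mathcal M)=o(h)$.*
2. *If $\alpha>e/(e+2)$, every equilibrium whose Jacobian has no eigenvalue of real part greater than one has at least $cN$ tokens with $|x_i-a_i|\ge ch$.*

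Part 2 covers attracting equilibria of (1) and of all its damped versions.

**The displacement creates structure.** Let $\hat f_X$ be the Gaussian kernel density estimate of the output. The equilibrium equation reads

$$h\nabla\log\hat f_X(x_i)=\frac{\beta}{\alpha}\,\frac{x_i-a_i}{h}.$$

At a positive fraction of the tokens, the output log-density therefore has slope of order one per bandwidth. The corresponding slope for the input is $O(\varepsilon)$.

**The displacement changes decisions.** Suppose $\mathcal M$ lies in the ball of radius $R$. Draw a head $\operatorname{sign}(\langle\theta,x\rangle-b)$, with $\theta$ uniform on the unit sphere and $b$ uniform on $[-R,R]$. It separates $a_i$ from $x_i$ with probability proportional to $|x_i-a_i|$. Above the threshold, any stable equilibrium thus changes an expected fraction $\Theta(h)$ of the decisions.

Freezing $P=\mathcal P(A)$ gives displacement $\alpha(I-\alpha P)^{-1}(PA-A)=O(h\varepsilon)$, by Lemma 1 below. The ratio of adaptive to frozen decision changes therefore diverges.

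At strong mixing, the equilibria described by Theorem 3 are numerous.

**Proposition 2.** *For Gaussian weights there is $\alpha_1<1$, depending on $\mathcal M$ and $f$, such that for each $\alpha>\alpha_1$ there are at least $e^{cN}$ attracting equilibria.*

## 5 Finite budgets have an exact feedback limit

Let $H_K=D_AX_K$, so that $H_0=I$ and $H_{t+1}=J(X_t)H_t+\beta I$. Anonymous (2027) studies an outer loop with damping $0<\zeta\le1$, feedback strength $\gamma\ge0$, and derivative $(1-\zeta)I+\zeta\gamma H_K$. Call budget $K$ stable if this matrix has spectral radius below one, and unstable if the radius exceeds one. Put

$$\pi_K(x)=x^K+\beta\sum_{k<K}x^k.$$

**Theorem 4 (Finite computation).** *For either builder:*

1. *For every $\alpha$ and fixed $K\ge1$, $\rho(H_K)\to\pi_K(q)>1$.*
2. *If $\gamma<(1-q)/\beta$, all budgets are simultaneously stable. If $\gamma>\max\{0,(1-q)/\beta\}$, each sufficiently large fixed budget is unstable.*
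3. *If $q>1$, $0<\theta<1$, and $K=\lfloor\theta\log(1/\varepsilon)/\log q\rfloor$, then $\|H_K\|_2\ge\varepsilon^{-\theta+o(1)}$.*

Above $\alpha_\star$, no fixed positive feedback strength is safe at every budget. When $h$ is a negative power of $N$, a logarithmic number of iterations produces a response polynomial in $N$.

## 6 What a typical input guarantees

| Question | $\alpha<\alpha_\star$ | $\alpha>\alpha_\star$ |
|---|---|---|
| Stable equilibrium near the input | Reached at asymptotic rate $q$ | None within $ch$ |
| Input response | $\beta/(1-q)$ (Gaussian); $\chi(\alpha)\sqrt s$ (dot-product) | At least $\varepsilon^{-1+o(1)}$ at some budget |
| Fraction of random-head decisions changed (Gaussian) | $O(h\varepsilon)$ | $\Theta(h)$ at every stable equilibrium |
| Feedback tolerated at all budgets | Up to $(1-q)/\beta$ | No fixed $\gamma>0$ |

**Scope.** The manifold is fixed and sampled densely relative to the bandwidth. Short high-dimensional contexts, adaptive bandwidths, and learned projections are outside the model. Below the threshold we prove convergence from the input, and do not claim global uniqueness. Above it, we do not determine whether the solve converges. The dot-product analogue of Theorem 3(2) remains open.

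## A Proofs

### A.1 The sample is locally uniform

Let $T_a$ be the tangent space at $a$, let $\Pi_a$ be the orthogonal projection onto it, and put $z_{ij}=(a_j-a_i)/h$. Define

$$\Delta_N(\phi)=\sup_{a\in\mathcal M}\bigg|\frac1{nf(a)}\sum_j\phi\Big(\frac{a_j-a}h\Big)-\int_{T_a}\phi(z)\,dz\bigg|.$$

**Lemma 1.** *(a) For each fixed smooth $\phi$ with $|\phi|+|\nabla\phi|\le Ce^{-|z|}$, almost surely $\Delta_N(\phi)=O(\varepsilon)$.*

*Moreover, almost surely:*

*(b) every ball of radius $Rh$ centered on $\mathcal M$, with $R\ge1$, contains at most $CnR^p$ anchors;*

*(c) $\Delta_N\to0$ uniformly on every equicontinuous family of functions bounded by $Ce^{-c|z|}$.*

*Proof.* Write $\mathcal M$ near $a$ as a graph over $T_a$. Since $\mathcal M$ is $C^2$ and $f$ is Lipschitz, the normalized sum has expectation $\int_{T_a}\phi+O(h)$. The summands are bounded and have variance $O(h^p)$. By Bernstein's inequality, a normalized deviation above $C\sqrt{(\log N)/n}$ has probability below any prescribed negative power of $N$ when $C$ is large. The quantity inside the supremum is $CN^2$-Lipschitz in $a$. A union bound over an $N^{-3}$-net and Borel–Cantelli give (a).

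A Gaussian $\phi$ gives (b) for $R=1$, and a covering gives it for all $R$. For (c), use (b) to discard tails, apply (a) to a countable dense set of compactly supported functions, and use Arzelà–Ascoli. ∎

By (c), the anchors are $o(h)$-dense in $\mathcal M$. For fixed $R\ge1$, the balls in (b) also eventually contain at least $cnR^p$ anchors, with $c$ independent of $R$. The empirical measure converges weakly to $f$ almost surely. The rest of the argument is deterministic.

### A.2 Spectra of local operators

Our Jacobians are nonnormal matrices of growing size. An approximate eigenvector of such a matrix need not lie near a true eigenvalue. Part (c) of the next lemma supplies the eigenvalues we need.

Consider matrices of $d\times d$ blocks with a given decomposition $L=B+U$, where $B$ is block diagonal. For $\theta>0$ set

$$[L]_\theta=\max_i\|B_i\|+n\max_{i,j}e^{\theta|z_{ij}|}\|U_{ij}\|.$$

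By Lemma 1(b), the row and column sums of block norms are at most $C_\theta[L]_\theta$. So are both operator norms, by the Schur test.

Call a sequence $L=L_N$ *local* if, for some $\theta>0$, it differs by $o(1)$ in $[\cdot]_\theta$ from the matrix with

$$B_i=b(a_i),\qquad U_{ij}=\frac{\kappa(a_i,z_{ij})}{nf(a_i)}.$$

Here $b$ and $\kappa$ are continuous and $\|\kappa(a,z)\|\le Ce^{-\theta|z|}$. The *symbol* of $L$ is

$$\sigma(a,\xi)=b(a)+\int_{T_a}\kappa(a,z)e^{\mathrm i\langle\xi,z\rangle}dz,\qquad \xi\in T_a.$$

We also require $\sigma(a,\cdot)-b(a)$ to be a Schwartz function, uniformly in $a$.

**Lemma 2.** *Let $L$ be local, and put $\varrho=\sup_{a,\xi}\rho(\sigma(a,\xi))$.*

*(a) Sums, products, and transposes of local sequences are local. Their symbols are the corresponding sums, products, and adjoints.*

*(b) For each $r>\varrho$, $\|L^k\|\le C_rr^k$ for all $k$ and large $N$, in both operator norms.*

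*(c) If $\sigma$ has real eigenvalues and $\varrho>\max\|b\|$, then $\rho(L)\to\varrho$. If the eigenvalues are also nonnegative, some eigenvalue of $L$ tends to $\varrho$.*

*(d) $\|L\|_2\to\sup\|\sigma\|$.*

*Proof.* (a) In $(UU')_{ik}=\sum_jU_{ij}U'_{jk}$, use $z_{jk}=z_{ik}-z_{ij}$. Continuity and decay allow us to replace the base point $a_j$ by $a_i$. Lemma 1(c) then gives

$$nf(a_i)(UU')_{ik}=\int_{T_{a_i}}\kappa(a_i,y)\,\kappa'(a_i,z_{ik}-y)\,dy+o(1)$$

uniformly for bounded $z_{ik}$. The left side and the integral are both $O(e^{-\theta|z_{ik}|/2})$, so convergence holds in $[\cdot]_{\theta/4}$. The other terms of the product need only the replacement of base points. The same is true of the transpose, whose kernel is $\kappa(a,-z)^\top$.

(b) Take $\varrho<r_1<r$. The values of $\sigma$ and $b$ lie in a compact set of matrices of spectral radius at most $\varrho$. Cauchy's formula gives $\|\sigma^k\|,\|b^k\|\le Cr_1^k$. By telescoping and the product rule, the Sobolev $H^p(T_a)$ norm of $\sigma^k-b^k$ is at most $Ck^pr_1^k$.

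Let $\kappa_k$ be the kernel of $L^k$. Since $(1+|z|)^{-p}\in L^2(\mathbb R^p)$, Cauchy–Schwarz and Plancherel give $\int_{T_a}\|\kappa_k\|\le Ck^pr_1^k$. By Lemma 1(c), the row and column sums of $L^k$ have limit superior at most $Ck^pr_1^k$. This is below $r^k$ for some fixed $k$, and submultiplicativity finishes the proof.

(c) Part (b) gives the upper bound. Suppose that $\rho(L)<r$ along a subsequence, where $\max\|b\|<r<\varrho$. For complex $|t|\le1/r$ put

$$Y=t(I-tB)^{-1}U,\qquad \mathcal D(t)=\frac{\det(I-tL)}{\det(I-tB)}=\det(I-Y).$$

The entry bounds and Lemma 1(b) give $|\operatorname{tr}Y|+\|Y\|_F^2\le CN/n=Ch^{-p}$. Apply $|1-y|\le\exp(-\operatorname{Re}y+|y|^2/2)$ to the eigenvalues of $Y$, whose squared moduli sum to at most $\|Y\|_F^2$. This yields $\log|\mathcal D|\le Ch^{-p}$.

The function $\mathcal D$ has no zeros in the disc, so

$$\log\mathcal D(t)=-\sum_{k\ge1}\frac{t^k}k\big(\operatorname{tr}L^k-\operatorname{tr}B^k\big)$$

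is analytic there. Carathéodory's inequality bounds its $k$th coefficient by $2r^k\max\operatorname{Re}\log\mathcal D$. Hence

$$h^p\big|\operatorname{tr}L^k-\operatorname{tr}B^k\big|\le Ckr^k,$$

with $C$ independent of $k$. For fixed $k$, part (a) and Fourier inversion give

$$h^p(\operatorname{tr}L^k-\operatorname{tr}B^k)=\frac1N\sum_i\frac{\operatorname{tr}\kappa_k(a_i,0)}{f(a_i)}+o(1)\to(2\pi)^{-p}\int_{\mathcal M}\int_{T_a}\operatorname{tr}(\sigma^k-b^k)\,d\xi\,da.$$

Choose $R$ so that $\|\sigma\|\le r$ for $|\xi|\ge R$. That region contributes $O(kr^k)$, because there $\|\sigma^k-b^k\|\le kr^{k-1}\|\sigma-b\|$. On the remaining region, $\operatorname{tr}b^k$ contributes $O(r^k)$. For even $k$ we have $\operatorname{tr}\sigma^k\ge\rho(\sigma)^k$, and therefore

$$\int_{\mathcal M}\int_{|\xi|<R}\rho(\sigma)^k\,d\xi\,da\le Ckr^k.$$

This fails for large $k$, since $\rho(\sigma)>(r+\varrho)/2$ on a nonempty open subset of that region.

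For the last assertion, apply the result to $I+L$. Some eigenvalue $\mu$ of $L$ then has $|1+\mu|\to1+\varrho$ and $|\mu|\le\varrho+o(1)$. Thus $\mu\to\varrho$.

(d) Apply (b) and (c) to $L^\top L$. In the remaining case $\sup\|\sigma\|=\max\|b\|$, a diagonal block gives the lower bound. ∎

### A.3 The update in scaled coordinates

Put $\nu_i=0$ for Gaussian weights and $\nu_i=a_i$ for dot-product weights. Let $E$ be block diagonal, with

$$E_i=h(I-\nu_i\nu_i^\top)+h^2\nu_i\nu_i^\top.$$

Write $X=A+EV$ and $v_i=u_i+w_i\nu_i$, with $u_i\perp\nu_i$. The update becomes

$$\Phi(V)=E^{-1}\big(F_A(A+EV)-A\big),\qquad D\Phi=E^{-1}JE.$$

Let $\bar V(w)$ have rows $w\nu_i$, and set $\mathcal J=D\Phi(0)$.

**Lemma 3.** *Uniformly for bounded $w$, and for $V,V'$ bounded in the maximum-row norm:*

*(a) $\|\Phi(\bar V(w))-\bar V(\alpha(w-p/2))\|_{\infty,2}\le C\varepsilon$;*

*(b) $[D\Phi(V)-D\Phi(V')]_1\le C\|V-V'\|_{\infty,2}$ and $[D\Phi(\bar V(w))-\mathcal J]_1\le Ch$;*

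*(c) $\mathcal J$ is local, with diagonal part $\alpha\Pi_a$ and symbol $\alpha\sigma$, where $\sigma$ has positive eigenvalues and $\sup\rho(\sigma)=\lambda_\star$. For Gaussian weights, $\sigma$ is Hermitian;*

*(d) if $V=\bar V(w)+o(1)$, then $\mathcal P(A+EV)\otimes I_d$ is local with symbol $e^{-|\xi|^2/2}I$.*

*Proof.* We have

$$\Phi(V)_i=\alpha\,\frac{\sum_je^{\ell_{ij}}\psi_{ij}}{\sum_je^{\ell_{ij}}},\qquad \psi_{ij}=E_i^{-1}(x_j-a_i).$$

Write $z=z_{ij}$. For Gaussian weights, $\ell_{ij}=-\frac12|z+u_j-u_i|^2$ and $\psi_{ij}=z+u_j$.

For dot-product weights, subtracting a row constant turns the logit into $s(|x_j|^2-1-|x_j-x_i|^2)/2$. On the sphere, $\langle a_i,z\rangle=-h|z|^2/2$ and $\langle a_i,u_j\rangle=-h\langle z,u_j\rangle$. Thus

$$\begin{aligned}\ell_{ij}&=-\tfrac12|z+u_j-u_i+h(w_ja_j-w_ia_i)|^2+w_j+\tfrac12|u_j|^2+\tfrac12h^2w_j^2,\\ \psi_{ij}&=(I-a_ia_i^\top)(z+u_j+hw_ja_j)+\big(w_j\langle a_i,a_j\rangle-\tfrac12|z|^2-\langle z,u_j\rangle\big)a_i.\end{aligned}$$

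For bounded $V$, the summands and their first two derivatives in $(v_i,v_j)$ are $O(e^{-|z|})$, and the denominator is at least $cn$. Assign differentiation through the query $v_i$ to $B_i$, and differentiation through $v_j$ to $U_{ij}$. The quotient rule gives the first bound in (b).

Now drop the explicit factors of $h$ and replace $a_j$ by $a_i$, including in the splitting of a perturbation of $v_j$. This changes each summand and its first derivatives by $O(he^{-|z|})$. After this change, adding a common $w$ only adds row constants to $\ell$ and $\psi$, which leaves the derivative unchanged. This proves the second bound in (b).

At $\bar V(w)$, Lemma 1(a) replaces each row average by an expectation over a standard Gaussian $z\in T_a$, with error $O(\varepsilon)$. Since $\mathbb Ez=0$ and $\mathbb E|z|^2=p$, we obtain (a). The same estimate for the denominator gives (d). It also shows that $\mathcal J$ is local, with a kernel equal to a polynomial times a Gaussian.

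It remains to compute the symbol. The variation of a weighted mean is $\mathbb E\,\delta\psi+\operatorname{Cov}(\psi,\delta\ell)$, and here $\delta\ell=\delta w_j-\langle z,\delta u_j-\delta u_i\rangle$. Omitting the factor $\alpha$,

$$\delta u_i'=\mathbb E[\delta u_j+z\,\delta\ell],\qquad \delta w_i'=\mathbb E\big[\delta w_j-\langle z,\delta u_j\rangle-\tfrac12(|z|^2-p)\,\delta\ell\big].$$

For Gaussian weights the $w$ coordinate is absent. The terms in $\delta u_i$ give the diagonal part $\Pi_a$.

Substitute plane waves, and put $\tau=|\xi|^2$. The expectations of $e^{\mathrm i\langle\xi,z\rangle}$ against

$$1,\quad z,\quad zz^\top,\quad |z|^2-p,\quad (|z|^2-p)z$$

are, respectively,

$$g,\quad \mathrm i\xi g,\quad(\Pi_a-\xi\xi^\top)g,\quad-\tau g,\quad \mathrm i(2-\tau)\xi g.$$

Hence $\sigma$ equals $1$ on tangent vectors orthogonal to $\xi$, and $g$ on normal vectors orthogonal to $\nu$. For Gaussian weights it equals $1+\tau g$ along $\xi$. For dot-product weights it equals (3) in the basis $(\xi/|\xi|,a)$. That matrix has positive trace, nonnegative off-diagonal product, and determinant $g(1+\tau/2+\tau g)>0$. Its eigenvalues are therefore positive, and the larger is the expression in (2). ∎

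### A.4 Proof of Theorem 1

**Tracking the solve.** Fix $r>r_0>q$. By Lemma 2(b), the norm

$$\|V\|_\circ=\sup_{k\ge0}r_0^{-k}\|\mathcal J^kV\|_{\infty,2}$$

is equivalent to the maximum-row norm uniformly in $N$, and $\|\mathcal J\|_\circ\le r_0$. By Lemma 3(b), there is $\eta>0$ such that $\|D\Phi\|_\circ\le r$ on the compact convex set

$$\Omega=\{\bar V(w)+W:\ -\alpha p/(2\beta)\le w\le0,\ \|W\|_\circ\le\eta\}.$$

The map $w\mapsto\alpha(w-p/2)$ preserves the displayed interval. Let $\bar w_t$ be its orbit from $0$, and put $e_t=\|V_t-\bar V(\bar w_t)\|_\circ$. Lemma 3(a) gives

$$e_0=0,\qquad e_{t+1}\le re_t+C\varepsilon\quad\text{whenever }e_t\le\eta. \tag{5}$$

**Part 1.** Take $r<1$. The estimate behind (5) shows that $\Phi$ maps $\Omega$ into itself. It is a contraction there, and $\sup_te_t\le C\varepsilon$. Multiplying by $E$ gives both bounds. By Lemma 3, the scaled Jacobian at the limit is local with symbol $\alpha\sigma$. Lemma 2(c) gives $\rho(J(X^*))\to q$.

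**Part 2.** It suffices to show that $\rho(J(X))\to q$ along any sequence of equilibria with $\|X-A\|_{\infty,2}=o(h)$. By Lemmas 2 and 3, this follows once $V=\bar V(w)+o(1)$ for some fixed $w$. That is immediate for Gaussian weights. For dot-product weights we must determine the radial coordinates to accuracy $o(h^2)$.

For either builder, write $P=\mathcal P(X)$ and

$$y_{ij}=\frac{x_j-x_i}h,\qquad \bar y_i=\sum_jP_{ij}y_{ij},\qquad \Gamma_i=\sum_jP_{ij}(y_{ij}-\bar y_i)(y_{ij}-\bar y_i)^\top.$$

The equilibrium equation is

$$\alpha\bar y_i=\beta(x_i-a_i)/h. \tag{6}$$

In particular, $\max_i|\bar y_i|=o(1)$ here. Put

$$\omega_j=\frac{|x_j|^2-1}{2h^2},\qquad G(x)=\log\sum_je^{\omega_j-s|x-x_j|^2/2}.$$

The function $G+s|x|^2/2$ is convex, and $h\nabla G(x_i)=\bar y_i$. Its tangent inequalities at $x_i$ and $x_j$ give

$$|G(x_j)-G(x_i)|\le o(1)|y_{ij}|+\tfrac12|y_{ij}|^2.$$

Fix $\delta\in(0,1)$. The anchors are $o(h)$-dense, and geodesic and Euclidean distances on $\mathcal M$ are comparable. So $x_i$ and $x_j$ are joined by at most $C(1+|y_{ij}|/\delta)$ steps between states, each of length at most $\delta h$. Sum the last inequality along this chain, let $N\to\infty$, and then let $\delta\to0$. Uniformly in $i,j$,

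$$|G(x_j)-G(x_i)|\le o(1)(1+|y_{ij}|). \tag{7}$$

Let $\mu_i$ place mass $e^{\omega_j-G(x_i)}$ at each $y_{ij}$. Then

$$\int e^{-|y-y_{ij}|^2/2}\,\mu_i(dy)=e^{G(x_j)-G(x_i)}.$$

By (7), a unit ball at distance $R$ from the origin has mass at most $Ce^{o(1)R}$. For any choice of indices $i=i_N$, pass to a subsequence on which $a_i\to a$ and $\mu_i\to\mu$ vaguely. The limit is supported on $T_a$ and has uniformly bounded mass on unit balls. The growth bound lets us pass Gaussian integrals to the limit, so the Gaussian convolution of $\mu$ equals one on $T_a$. The Fourier transform of a Gaussian has no zeros. Hence $\mu$ is a multiple of Lebesgue measure on $T_a$.

Row $i$ of $P$ is the measure $e^{-|y|^2/2}\mu_i(dy)$. We conclude that $\operatorname{tr}\Gamma_i\to p$ uniformly in $i$. Taking squared norms in (1) gives

$$\omega_i=\alpha(P\omega)_i-\frac\alpha2\operatorname{tr}\Gamma_i-\frac{\alpha\beta}{2h^2}|(PX)_i-a_i|^2=\alpha(P\omega)_i-\frac{\alpha p}2+o(1).$$

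Since $P$ is stochastic, $\omega_i=-\alpha p/(2\beta)+o(1)$. Finally, $w_i=\omega_i-|x_i-a_i|^2/(2h^2)=\omega_i+o(1)$ and $u_i=o(1)$, as required. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

Put $\tilde H=E^{-1}HE=\beta\sum_{k\ge0}D\Phi(V^*)^k$. By Lemma 2(b), this series converges in operator norm uniformly in $N$. We may therefore apply Lemma 2(d) to partial sums and pass to the limit.

For Gaussian weights, $H=\tilde H$, and its norm tends to $\sup\|\beta(I-\alpha\sigma)^{-1}\|=\beta/(1-q)$. For dot-product weights,

$$hH=(E/h)\,\tilde H\,(h^2E^{-1}).$$

The outer factors are local, with symbols $I-aa^\top$ and $aa^\top$. They select the upper-right entry of $\beta(I-\alpha\Sigma)^{-1}$, whose maximum modulus is $\chi(\alpha)$. This is finite because $\det(I-\alpha\Sigma)\ge(1-q)^2$. The same argument with Lemma 3(d) gives $\|S_*\|_2\to\sup\beta/(1-\alpha g)=1$. This proves Theorem 2.

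For Proposition 1, equation (4) says that $\hat k(0)-\hat k(\infty)=1$. In the Gaussian case of Lemma 3, replace $e^{\ell_{ij}}$ by $k(z+u_j-u_i)$. Restrict $V$ to a small fixed ball, so that denominators remain at least $cn$. All the estimates are unchanged. With $\int_{T_a}k=1$, the linearization is

$$\int_{T_a}\big[k(z)\,\delta u_j+z\langle\nabla k(z),\delta u_j-\delta u_i\rangle\big]dz.$$

Integration by parts gives the symbol $\Pi_a+\hat k\,(I-\Pi_a)-(\nabla_\xi\hat k)\xi^\top$. It is real symmetric, with eigenvalues among $1$, $\hat k$, and $\lambda$. We have $|\hat k|\le1$, and $\max\lambda>1$ by (4). The Gaussian arguments for Theorems 1 and 2 use only real eigenvalues, so they apply. ∎

### A.6 Proofs of Theorem 3 and Proposition 2

Here $u_i=(x_i-a_i)/h$. Put $Z_i=\sum_je^{-|y_{ij}|^2/2}\ge1$ and $Q_i=\sum_jP_{ij}|y_{ij}|^2$. At an equilibrium, (6) and Jensen's inequality give

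$$c|u_i|^2\le Q_i\le4\log\Big(Z_i^{-1}\sum_je^{-|y_{ij}|^2/4}\Big)\le4\log N. \tag{8}$$

**Every equilibrium stays near the manifold.** Let $i$ maximize $\delta=\operatorname{dist}(x_i,\mathcal M)$, and suppose $\delta>0$. Write $x_i=a+\delta\mathbf n$, where $a$ is a nearest point and $\mathbf n$ is a unit normal at $a$. Compactness and $C^2$ regularity give $\langle\mathbf n,a'-a\rangle\le C|a'-a|^2$ for all $a'\in\mathcal M$. Apply this to a nearest point of $x_j$, and to $a_i$. Since $\delta\le h|u_i|$,

$$\langle\mathbf n,x_j-a\rangle\le\delta+Ch^2(|y_{ij}|^2+|u_i|^2),\qquad \langle\mathbf n,a_i-a\rangle\le Ch^2|u_i|^2.$$

The equilibrium equation gives $\delta\le\alpha\delta+Ch^2Q_i$. Thus $\delta\le Ch^2\log N=o(h)$.

**Every equilibrium stays near the input.** Put $m=2+\max_i|u_i|$. By Lemma 1(b), the sum in (8) is at most $Cnm^p$.

Fix $a\in\mathcal M$. At least $cn$ anchors lie within $h$ of $a$, and their states lie within $mh$ of $a$. By a covering argument, some set $\mathcal I$ of at least $cnm^{-d}$ of these tokens has states of diameter at most $h$. For $j\in\mathcal I$ we have $Z_j\ge cnm^{-d}$, so (8) gives $|u_j|^2\le C\log m$.

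Now take any $i$, and choose $a$ nearest to $x_i$. Every $j\in\mathcal I$ has $|y_{ij}|\le|u_j|+1+o(1)$. Hence $Z_i\ge cnm^{-C}$, and (8) gives $|u_i|^2\le C\log m$. Therefore $(m-2)^2\le C\log m$, so $m\le C$. This proves part 1, and also gives $cn\le Z_i\le Cn$.

**The nonsymmetric part of the Jacobian is controlled by displacement.** Differentiation gives $J=\alpha(\mathcal S+\mathcal R)$, where

$$(\mathcal Sv)_i=\Gamma_iv_i+\sum_jP_{ij}(I-y_{ij}y_{ij}^\top)v_j,\qquad (\mathcal Rv)_i=\bar y_i\sum_jP_{ij}\langle y_{ij},v_j\rangle.$$

The operator $\mathcal S$ is self-adjoint for $\langle v,v'\rangle_Z=\sum_iZ_i\langle v_i,v'_i\rangle$. In this inner product, part 1 and (6) give the Hilbert–Schmidt bound $\|\mathcal R\|_{\rm HS}^2\le Cn^{-1}\sum_i|u_i|^2$.

Following Kahan, choose a complex orthonormal basis in which $J$ is upper triangular. Let $\Lambda$ be the real part of its diagonal. The hypothesis of part 2 says that $\Lambda\preceq I$. The Hermitian matrix $\alpha\mathcal S-\Lambda$ agrees with $-\alpha\mathcal R$ below the diagonal, and with the real part of $-\alpha\mathcal R$ on the diagonal. So $\|\alpha\mathcal S-\Lambda\|_{\rm HS}^2\le2\|\mathcal R\|_{\rm HS}^2$. Every orthonormal family $(v^l)$ therefore satisfies

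$$\sum_l\big(\alpha\langle v^l,\mathcal Sv^l\rangle_Z-1\big)_+^2\le Ch^{-p}\cdot\frac1N\sum_i|u_i|^2. \tag{9}$$

**Small displacement leaves too many expanding directions.** Suppose $q>1$ and $N^{-1}\sum_i|u_i|\to0$ along a sequence of equilibria satisfying the hypothesis. By part 1, the right side of (9) is $o(h^{-p})$.

The Fourier multiplier $\alpha(I+\xi\xi^\top e^{-|\xi|^2/2})$ on $L^2(\mathbb R^p;\mathbb R^p)$ is positive and has norm $q$. Choose a smooth compactly supported field $\phi$ with Rayleigh quotient greater than $1+2\eta$, for some $\eta>0$. For $a\in\mathcal M$, transport it isometrically to $T_a$ and extend it to $\mathbb R^d$ with a fixed cutoff in the normal directions. Call the result $\phi_a$, and put $v^a_i=\phi_a((a_i-a)/h)$.

We can choose at least $ch^{-p}$ centers for which these vectors have disjoint supports. They are then orthogonal for any weights $Z$.

First evaluate $\mathcal S$ and $Z$ at $X=A$, where $\mathcal R=o(1)$. By Lemmas 1 and 3, each $\langle v^a,v^a\rangle_Z$ is of order $n^2$, and the Rayleigh quotient of $\alpha\mathcal S$ tends to that of $\phi$, uniformly in $a$.

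Now move from $A$ to the equilibrium. Since the $u_i$ are bounded, the contribution of token $i$ to the numerator or denominator changes by at most $C\sum_je^{-|z_{ij}|}(|u_i|+|u_j|)$. The total change over all centers is at most $Cn\sum_i|u_i|=o(n^2h^{-p})$. For at least half of the centers it is $o(n^2)$, so their quotients remain above $1+\eta$.

The left side of (9) is then at least $ch^{-p}$, a contradiction. Hence $N^{-1}\sum_i|u_i|\ge c$. Together with $\max_i|u_i|\le C$, this proves part 2. ∎

**Proof of Proposition 2.** In this proof the constants do not depend on $\beta$. Let $\beta$ be small and put $R=\beta^{-1/4}$. Partition the anchors by their nearest point in a maximal $Rh$-separated subset of $\mathcal M$. Each part has size of order $nR^p$ and lies within $Rh$ of its center.

A fixed fraction of each part lies within $Rh/4$ of the center, and hence at distance at least $Rh/4$ from the hyperplane bisecting that center and any other. The means of distinct parts are therefore $cRh$-separated.

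Mark a sufficiently small fixed fraction of each part. By connectedness, each center has another center within $2Rh$; fix one. Reassigning any subset of the marked tokens to these neighboring centers preserves the size, radius, and separation bounds up to constants. This gives $e^{cN}$ distinct partitions.

For one such partition, let $\bar a_i$ be the mean of the part containing $i$, and set $x_i^0=\beta a_i+\alpha\bar a_i$. Consider the ball $\|X-X^0\|_{\infty,2}\le\beta^{3/4}h$. Within a part, $|y_{ij}|\le C\beta^{3/4}$. By separation and the size bounds, the other parts contribute at most $Ce^{-cR^2}$ to $\sum_jP_{ij}(1+|y_{ij}|^2)$. Thus $Q_i\le C\beta^{3/2}$. From

$$(Jv)_i=\alpha\sum_jP_{ij}\big[v_j-(y_{ij}-\bar y_i)\langle y_{ij},v_j-v_i\rangle\big]$$

we obtain $\|J\|_{\infty,2}\le\alpha(1+2\max_iQ_i)\le1-\beta/2$ for small $\beta$.

At $X^0$, the weights within a part are uniform up to relative error $O(\beta^{3/2})$, and the states of that part have mean $\bar a_i$. Hence $\|F_A(X^0)-X^0\|_{\infty,2}\le C\beta^{9/4}h$. For small $\beta$ the ball is invariant, and it contains an attracting equilibrium. The clusters of that equilibrium recover the partition, so these equilibria are distinct. ∎

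### A.7 Proof of Theorem 4

Put $\tilde H_t=E^{-1}H_tE$, so that $\tilde H_{t+1}=D\Phi(V_t)\tilde H_t+\beta I$.

**Part 1.** For fixed $K$, equation (5) and Lemmas 2(a) and 3 show that $\tilde H_K$ is local with symbol $\pi_K(\alpha\sigma)$. The polynomial $\pi_K$ is positive and strictly increasing on $[0,\infty)$, and $\pi_K(\alpha)=1$. So the diagonal part has norm one, which is less than $\pi_K(q)$. By Lemma 2(c), both the spectral radius and some eigenvalue of $H_K$ tend to $\pi_K(q)$.

**Part 2.** If $\gamma<(1-q)/\beta$, choose $r\in(q,1)$ with $\gamma\beta/(1-r)<1$. The solve stays in $\Omega$, so

$$\|\tilde H_K\|_\circ\le\pi_K(r)\le\frac\beta{1-r}\qquad\text{for all }K.$$

Every budget is therefore stable. If $\gamma>\max\{0,(1-q)/\beta\}$, then $\gamma\pi_K(q)>1$ for all large $K$. For each such $K$, the eigenvalue found in part 1 makes the outer loop unstable.

**Part 3.** Here $q^K$ is of order $\varepsilon^{-\theta}$. Choose $r>q$ so close to $q$ that $\varepsilon r^{3K}\le\varepsilon^{c}q^{2K}$ for some $c>0$. In particular, $\varepsilon r^K\to0$. By (5) and Lemma 3(b),

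$$\|D\Phi(V_t)-\mathcal J\|_2\le C\varepsilon r^t\qquad(t\le K).$$

In the Euclidean analogue of $\|\cdot\|_\circ$, all these Jacobians have norm at most $r$. Telescoping the recursion gives

$$\|\tilde H_K\|_2\le Cr^K,\qquad \|\tilde H_K-\pi_K(\mathcal J)\|_2\le C\varepsilon r^{2K}.$$

Let $\mu\to q$ be an eigenvalue of $\mathcal J$. Since $\pi_K(\mu)=(\mu^K(\mu-\alpha)-\beta)/(\mu-1)$,

$$\|\tilde H_K^2\|_2\ge|\pi_K(\mu)|^2-C\varepsilon r^{3K}=\varepsilon^{-2\theta+o(1)}.$$

We also have $\|\tilde H_K^2\|_2\le Cr^K\|H_K\|_2$. This is immediate for Gaussian weights. For dot-product weights, split $\tilde H_K$ into its four $(u,w)$ blocks. Each has norm at most $\|H_K\|_2$, except possibly the block mapping $u$ to $w$. No product of two blocks in $\tilde H_K^2$ uses that block twice, which proves the bound.

Thus $\|H_K\|_2\ge\varepsilon^{-2\theta+o(1)}r^{-K}$. Letting $r\downarrow q$ completes the proof. ∎
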